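\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\algobox}[1]{\fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Monotone Identifications in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a strategy for identifying the top $m$ of $K$ arms \emph{monotone} if improving one arm never makes another arm more likely to be selected. Uniform sampling is monotone, and Successive Accepts and Rejects is not. We determine the budget that monotone strategies need, up to logarithmic factors in $K$, for every $m$ and every instance. Their error decays only like $1/n$ until the budget $n$ is large enough for uniform sampling to succeed. For the single best arm among many, the minimax budget at complexity $H$ and error $\delta$ is $(2+o(1))(H/\delta)\log(1/\delta)$. In the multi-bandit problem, monotonicity removes the benefit of sharing the budget.
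\end{abstract}

\section{Introduction}

An agent has $n$ noisy evaluations to spend on $K$ candidates, or \emph{arms}, and must then name the $m$ arms with the highest means. This fixed budget problem was studied for $m=1$ in \cite{BMS09,ABM10}. For general $m$, Bubeck, Wang and Viswanathan \cite{BWV13} introduced a complexity $H^{\langle m\rangle}$ and the algorithm SAR (Successive Accepts and Rejects), whose error is exponentially small in $n/(H^{\langle m\rangle}\log K)$. We ask the following question about such strategies: \emph{if one arm gets better, can one of its rivals become more likely to be selected?} If this never happens we call the strategy \emph{monotone}. Equivalently, a party that owns several arms can never win more places, on average, by making one of them perform worse.

Uniform sampling is monotone, but SAR is very far from it. Take $m=1$, two leading arms at distance $\Delta$, all other arms far below, and $n\Delta^2=K/10$ with $n\ge 2K$. SAR concentrates on the two leaders, and selects the runner-up with probability $\exp(-\Omega(K/\log K))$. Now raise all the other arms to the level of the runner-up. The best arm is lost in the crowd with constant probability, so the runner-up is selected with probability $\Omega(1/K)$. Stronger competition has helped it enormously.

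Our main result is that no strategy with a guarantee like that of SAR can avoid this. In terms of the ordered gaps $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ of \cite{BWV13}, a monotone strategy that does not know the labels of the arms needs a budget of order
\[
H_\delta=\max_{1\le r\le K}\ \frac{K}{\Delta_{(r)}^2}\log\Big(1+\frac{r}{K\delta}\Big)
\]
to reach error $\delta$, on every instance. For $r\le K\delta$ the $r^{th}$ term is of order $r/(\delta\Delta_{(r)}^2)$, so the usual factor $\log(1/\delta)$ is replaced by $1/\delta$. We match this bound, up to a factor $\log^2K$ and the cost of pulling each arm twice, with a strategy that accepts and rejects arms until a random time and then holds a lottery. This strategy is given one number, a level separating the top $m$ means from the others. With no knowledge of the means, we match the bound up to logarithmic factors whenever $\min(m,K-m)$ or $1/\delta$ is bounded. We leave open whether the separating level can be dispensed with when both are large.

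We also obtain two exact results for $m=1$. The first is the minimax budget $(2+o(1))(H/\delta)\log(1/\delta)$ when there are many arms. The second concerns error exponents. Imbens, Qin and Wager \cite{IQW25} showed that for $K\ge3$ some elimination strategies beat the exponent of uniform sampling on every instance. We show that among symmetric strategies that are monotone in each individual reward, uniform sampling has the \emph{best} exponent on every instance. This class therefore has a uniformly optimal member, a property asked about in \cite{Qin22} that fails, for large $K$, in every class containing all static allocations \cite{Deg23}. For general $m$ uniform sampling is optimal in the class up to a factor $K/(K-1)$. Finally, in the multi-bandit problem of \cite{GGLB11,BWV13}, a monotone strategy does essentially no better than an even split of the budget.

In the subset selection literature our property is known as strong monotonicity \cite{San75}, and it has been verified for single-stage rules. To our knowledge its cost for adaptive identification has not been studied. The closest lower bounds are of two kinds. In \cite{BMS09} it is shown that logarithmic cumulative regret forces a polynomially large error, whereas we assume nothing about how the arms are pulled. In \cite{BSS09,DK09} it is shown that deterministic truthful bandit auctions have large regret. There the constraint concerns bids, and the obstacle is the computation of payments.

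\section{Problem setup}

Let $1\le m<K$. The $t^{th}$ pull of arm $i$ returns the entry $X_{i,t}$ of a table $X$ with independent entries $X_{i,t}\sim\mathcal N(\mu_i,1)$.\footnote{The upper bounds on the error hold for all $1$-subgaussian rewards, in particular for rewards in $[0,1]$.} A strategy, possibly randomized, makes at most $n$ pulls and outputs a set $S$ of exactly $m$ arms. We denote by $T_i$ the total number of pulls of arm $i$, by $\wh\mu_{i,t}$ the average of $X_{i,1},\dots,X_{i,t}$, and we set
\[
p_i(\mu)=\P_\mu(i\in S),\qquad w_i(X)=\P(i\in S\mid X).
\]
The strategy is \emph{monotone} if, on all of $\mathbb R^K$, each $p_i$ is nonincreasing in $\mu_k$ for $k\ne i$. It is \emph{table-monotone} if each $w_i$ is nonincreasing in $X_{k,t}$ for all $k\neq i$ and all $t$. A table-monotone strategy is monotone, since raising $\mu_k$ amounts to shifting row $k$. All our strategies are table-monotone, and all our lower bounds except Theorem~\ref{th:exp} assume only monotonicity.

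A strategy is \emph{symmetric} if it starts by relabeling the arms uniformly at random. Adding this step preserves both kinds of monotonicity. A lower bound for symmetric strategies is therefore a lower bound, for any strategy, on the average error over all relabelings. As in [Theorem 4, \cite{ABM10}], it applies even if the means are known up to a permutation. The \emph{mirror} of a strategy runs it on the negated rewards and outputs the complement of $S$. This exchanges $m$ and $K-m$, and also preserves both kinds of monotonicity.

When we evaluate a strategy we assume $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K$. We call the first $m$ arms \emph{good} and the others \emph{bad}, and we let $e_n=\P(S\ne\{1,\dots,m\})$. Following \cite{BWV13}, but dropping the superscript $\langle m\rangle$, let $\Delta_i=\mu_i-\mu_{m+1}$ for good arms and $\Delta_i=\mu_m-\mu_i$ for bad arms. Let $\Delta_{(1)}=\Delta_{(2)}\le\dots\le\Delta_{(K)}$ be the ordered gaps, $H_1=\sum_i\Delta_i^{-2}$ and $H_2=\max_r r\Delta_{(r)}^{-2}$. Our bounds are expressed through
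\[
\Psi(x)=\max_{1\le r\le K}\ \frac{r}{x\Delta_{(r)}^2}\exp\Big(-\frac{x\Delta_{(r)}^2}{K}\Big).
\]
Without the exponential factor this would be $H_2/x$. That factor matters only for gaps that uniform sampling resolves with budget $x$. For $c\ge1$ we have
\begin{equation}\label{eq:psi}
c\,\Psi(x)\le\Psi(x/c),\qquad\text{and}\qquad x\ge H_\delta\ \Rightarrow\ \Psi(x)\le\delta\ \Rightarrow\ x\ge H_\delta/2,
\end{equation}
where the implications follow from $e^y-1\le ye^y\le e^{2y}-1$ for $y\ge0$.

We use two standard changes of measure. If $\mu$ and $\nu$ differ only in coordinate $i$, by $D$, then [Lemma 1, \cite{KCG16}] implies that every event $E$ determined by the output satisfies
\begin{equation}\label{eq:kl}
\P_\nu(E)\log\frac1{\P_\mu(E)}\le\frac{D^2}{2}\,\E_\nu T_i+\log2 .
\end{equation}
Next, let $\P$ and $\P'$ be laws of two Gaussian tables with independent unit variance entries. Suppose that $E$ depends only on the strategy's randomization and on a set of entries whose mean vectors under $\P$ and $\P'$ are at Euclidean distance at most $\rho$. With $\Phi$ the standard normal distribution function, the Neyman--Pearson lemma gives
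\begin{equation}\label{eq:np}
\Phi^{-1}(\P'(E))\ge\Phi^{-1}(\P(E))-\rho .
\end{equation}

\section{Lower bound for $m$-best arms identification}

The idea is to deform the instance until some arm is hidden in a crowd of equal arms, using only moves whose effect monotonicity controls.

\begin{theorem}\label{th:low}
Every symmetric monotone strategy satisfies, on every instance,
\[
e_n\ge\frac1{100}\min\{1,\Psi(3n)\}.
\]
In particular $e_n\le\delta<1/100$ requires $n\ge H_\delta/600$.
\end{theorem}

\begin{proof}
We call $p_i$ the \emph{share} of arm $i$, and use two facts throughout. By symmetry, arms with equal means have equal shares and equal expected numbers of pulls. By monotonicity, if we lower some means within a set $G$ then no arm outside $G$ loses share. Since the shares sum to $m$, the total share of $G$ then does not increase. Raising means has the opposite effects.

\medskip\noindent\emph{Step 1: an arm next to a crowd.}
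Consider any mean vector in which $k\ge1$ arms have mean $u$ and shares at most $1/3$, and arm $i$ has mean $u+D$ with $D>0$. We claim that
\begin{equation}\label{eq:crowd}
1-p_i\ge\frac18\exp\Big(-\frac{3nD^2}{2k}\Big).
\end{equation}
Let $\nu$ be obtained by lowering arm $i$ to $u$. Under $\nu$ these $k+1$ arms are tied and have total share at most $1+k/3$. Thus $p_i(\nu)\le 2/3$ and $\E_\nu T_i\le n/k$, and \eqref{eq:kl} with $E=\{i\notin S\}$ gives \eqref{eq:crowd}. By mirroring, if $k$ arms have mean $u$ and shares at least $2/3$, then the share of an arm of mean $u-D$ is at least the right-hand side of \eqref{eq:crowd}.

\medskip\noindent\emph{Step 2: building a crowd.}
Return to the given instance. Let $1\le b\le K-m$, $D=\mu_m-\mu_{m+b}$ and $b\le k\le\max(m,K-m)$. We show that
\begin{equation}\label{eq:bk}
\eta:=\frac{k\,e_n}{b}\ge\frac1{16}\exp\Big(-\frac{3nD^2}{2k}\Big).
\end{equation}
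We may assume $\eta<1/16$. Initially each good arm has share at least $1-e_n$, and each bad arm has share at most $e_n$.

First lower the arms of $B=\{m+1,\dots,m+b\}$ to $\mu_{m+b}$. The total share of $B$ remains at most $be_n$. Next let $s=\min(k,m)$ and lower the arms of $G=\{m-s+1,\dots,m\}$ to $\mu_m$. The mean of arm $m$ has not moved, so its share is still at least $1-e_n$, and by symmetry this holds for every arm of $G$. Hence the second move cost $G$ at most $se_n$ in total. No arm outside $G$ lost share in that move, so $B$ gained at most $se_n$. The common share $\alpha$ of the arms of $B$ now satisfies $\alpha\le(b+s)e_n/b\le2\eta$.

If $k\le m$, then $G$ is a crowd of $k$ arms with shares at least $2/3$, and the mirrored form of \eqref{eq:crowd} gives \eqref{eq:bk}.

If $k>m$, then $G$ consists of all the good arms and $k\le K-m$. The bad arms have total share at most $me_n$. So $b\alpha+\gamma\le me_n$, where $\gamma$ is the total share of the arms beyond $m+k$. Raise the arms $m+b+1,\dots,m+k$ to $\mu_{m+b}$. Neither the arms of $B$ nor those beyond $m+k$ gain share. Thus each of the $k$ tied bad arms has share at most $\alpha\le1/3$, and the bad arms have total share at most
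\[
k\alpha+\gamma\le\frac kb\,me_n=m\eta .
\]
The $m$ good arms are tied, so each has share at least $1-\eta$. Now \eqref{eq:crowd} gives \eqref{eq:bk}.

\medskip\noindent\emph{Step 3: the size of the crowd.}
Fix $r$, and let $b=\lceil r/2\rceil$ and $y=n\Delta_{(r)}^2$. Among the $r$ arms with the smallest gaps, at least $b$ are good or at least $b$ are bad. By mirroring we may assume the latter, so that $nD^2\le y$. If $y\le b$, then \eqref{eq:bk} with $k=b$ gives $e_n\ge e^{-3/2}/16>1/100$. Otherwise take $k=\min\{\lceil y\rceil,\max(m,K-m)\}$. Then $b\le k\le2y$ and $3y/(2k)\le 3/2+3y/K$, so
\[
e_n\ge\frac{e^{-3/2}\,r}{64\,y}\,e^{-3y/K}\ge\frac1{100}\cdot\frac r{3y}\,e^{-3y/K}.
\]
Maximizing over $r$ proves the first claim. If $e_n\le\delta<1/100$ then $\Psi(3n)\le100\delta$, so $\Psi(300n)\le\delta$ and $300n\ge H_\delta/2$ by \eqref{eq:psi}.
\end{proof}

\section{Monotone $m$-best arms identification}

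In this section we match Theorem~\ref{th:low} with a strategy called SARL (Successive Accepts and Rejects with a Lottery), see Figure~\ref{fig:sarl}. Like SAR and the racing algorithms before it \cite{MM93,EMM02}, SARL pulls the active arms equally often and deactivates those whose fate is clear. There are two differences. Arms are compared through coarse \emph{grades}, each of which depends only on the arm's own rewards. Moreover, the race is interrupted after a uniformly distributed number of pulls, and the remaining places are drawn by lot. An additional active arm brings the lottery closer, which helps the weak arms, but it also dilutes their chances in that lottery. With a uniform interruption time the first effect never outweighs the second.

In this section and the next we assume $n\ge2K$ and set
\[
t_0=\Big\lfloor\frac n{2K}\Big\rfloor\ge\frac n{4K},\qquad a=16\log(2K),\qquad \epsilon_n=\log(2K)\,\Psi\Big(\frac n{144a}\Big).
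\]

\begin{figure}[t]
\algobox{
Parameters: integers $t_0<t_1<\cdots$ and nondecreasing functions $\varphi_0,\varphi_1,\ldots:\mathbb R\to\mathbb Z$.

\medskip
Draw $U$ uniformly in $[0,n/2]$. Pull each arm $t_0$ times. Let $A=\{1,\dots,K\}$ and $s=m$.

\medskip
For each phase $\ell=0,1,\dots$:
\begin{itemize}
\item[(1)] Give each $i\in A$ the grade $\varphi_\ell(\wh\mu_{i,t_\ell})$, and let $c$ be the $s^{th}$ largest grade, counted with multiplicity. Accept the arms graded above $c$ and reject those graded below $c$. Remove them from $A$, and decrease $s$ by the number accepted.
\item[(2)] If $|A|=s$, accept all of $A$ and stop.
\item[(3)] If bringing every arm of $A$ to $t_{\ell+1}$ pulls would take the total number of pulls above $Kt_0+U$, accept a uniformly random subset of $A$ of size $s$ and stop. Otherwise make these pulls.
\end{itemize}
Output: the $m$ accepted arms.
}
\caption{\label{fig:sarl}SARL (Successive Accepts and Rejects with a Lottery).}
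\end{figure}

\begin{lemma}\label{lem:sarl}
For any choice of parameters, SARL makes at most $n$ pulls and is table-monotone. Moreover, define the grades $\varphi_\ell(\wh\mu_{i,t_\ell})$ for all arms, active or not. Suppose the table is such that, for every $\ell$ with $t_\ell\le n$, no bad arm has a higher grade than a good arm. Then the probability of error given the table is at most
\[
\frac2n\sum_{\ell:\,t_\ell\le n}(t_{\ell+1}-t_\ell)\,|C_\ell|,
\]
where $C_\ell$ is the set of arms whose grade in phase $\ell$ is held by both a good and a bad arm.
\end{lemma}

\begin{proof}
The number of pulls is at most $Kt_0+U\le n$. Fix a table and an arm $j$. Compare arms lexicographically by their sequences of grades in phases $0,\dots,\ell$. Let $u_\ell$ and $v_\ell$ be the numbers of arms strictly above and strictly below $j$, and set
\[
s_\ell=(m-u_\ell)_+,\qquad h_\ell=(K-m-v_\ell)_+ .
\]
Both are nonincreasing in $\ell$, and $s_\ell+h_\ell\ge1$. By induction, after step (1) of phase $\ell$ the active arms are those whose sequence equals the $m^{th}$ largest one, the arms above are accepted, and the arms below are rejected. Hence after step (2), arm $j$ is rejected if $s_\ell=0$ and accepted if $h_\ell=0$. Otherwise it is active, with $s=s_\ell$ and $|A|=s_\ell+h_\ell$.

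Let $s(t)=s_\ell$ and $h(t)=h_\ell$ for $t\in[t_\ell,t_{\ell+1})$, and define $\sigma$ by $\int_{t_0}^\sigma(s+h)=U$. We claim that, given $U$, arm $j$ is selected with probability $s(\sigma)/(s(\sigma)+h(\sigma))$. Indeed, as long as $j$ is active, reaching phase $\ell$ takes $\int_{t_0}^{t_\ell}(s+h)$ pulls beyond the initial ones. Let $\sigma\in[t_\ell,t_{\ell+1})$. If $s_\ell,h_\ell>0$, then $j$ takes part in a lottery in phase $\ell$. If not, the first phase in which one of the two numbers vanishes is reached, and $j$ is rejected or accepted there. The claim holds in both cases.

Now consider the two functions
\[
\alpha(t)=\frac2n\int_{t_0}^ts,\qquad\beta(t)=1-\frac2n\int_{t_0}^th .
\]
The first is nondecreasing, the second is nonincreasing, and they meet at a unique time $t^*$. The variable $\sigma$ has density $\frac2n(s+h)$ on $[t_0,t^*]$. Therefore
\[
w_j(X)=\alpha(t^*)=\max_{t\ge t_0}\ \min\{\alpha(t),\beta(t)\}.
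\]
Raising a reward of an arm $k\ne j$ can only raise the grades of $k$. So each $u_\ell$ can only increase and each $v_\ell$ can only decrease. Then $\alpha$ and $\beta$ can only decrease, and so can $w_j(X)$.

Under the assumption of the second part, a good arm always has $u_\ell<m$ and a bad arm always has $v_\ell<K-m$. Thus steps (1) and (2) make no mistake, and an error requires a lottery. At step (3) we have $0<s<|A|$, so $A$ contains both good and bad arms, and $A\subset C_\ell$. A lottery therefore requires $U<\sum_{\ell:\,t_\ell\le n}(t_{\ell+1}-t_\ell)|C_\ell|$.
\end{proof}

We now collect the concentration estimates. For $t_0\le t\le n$ let $I_{i,t}$ be the closed interval of center $\wh\mu_{i,t}$ and radius $\sqrt{a/t}$. Let
\[
Y_i=\max\Big\{1,\ \max_{t_0\le t\le n}\frac{t(\wh\mu_{i,t}-\mu_i)^2}a\Big\}.
\]
Given a level $\tau$, let $E_i$ be the event that some $I_{i,t}$ lies strictly on the other side of $\tau$ from $\mu_i$, and let $N_i$ be the number of $t$ with $\tau\in I_{i,t}$.

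\begin{lemma}\label{lem:conc}
We have $\E\max_iY_i\le2$. If $\tau$ is in the middle third of $[\mu_{m+1},\mu_m]$, then $\sum_i\P(E_i)\le\epsilon_n$ and $\sum_i\E N_i\le n\epsilon_n$.
\end{lemma}

\begin{proof}
Cover $[t_0,n]$ by at most $\log_2(8K)$ blocks $[2^\ell t_0,2^{\ell+1}t_0)$. Hoeffding's maximal inequality on each block gives, for $y\ge1$,
\[
\P(Y_i>y)\le2\log_2(8K)\,e^{-ay/4}\le(2K)^{-2y}.
\]
Integrating yields $\E\max_iY_i\le2$ and $\E e^{2Y_i-1}\le4$. Consequently, for all $y>0$,
\begin{equation}\label{eq:tails}
\P(Y_i>1+y)\le\frac{e^{-y}}{Ky},\qquad \E\big[Y_i\mathbf 1\{Y_i\ge y\}\big]\le e^{-y}\,\E e^{2Y_i-1}\le4e^{-y}.
\end{equation}
Let $x=n/(144a)$, $y_i=x\Delta_i^2/K$ and $g_i=|\mu_i-\tau|$. Since $g_i\ge\Delta_i/3$, we have $t_0g_i^2/(4a)\ge y_i$. On $E_i$ there is a $t$ with $|\wh\mu_{i,t}-\mu_i|>g_i+\sqrt{a/t}$, so $Y_i>1+y_i$. If $\tau\in I_{i,t}$ then $g_i\le2\sqrt{aY_i/t}$, so $N_i\le4aY_ig_i^{-2}\mathbf 1\{Y_i\ge y_i\}$. By \eqref{eq:tails}, both $\P(E_i)$ and $\E N_i/n$ are at most $e^{-y_i}/(x\Delta_i^2)$. For the arm with the $r^{th}$ smallest gap this is at most $\Psi(x)/\max(r,2)$. We conclude with $\frac12+\sum_{r=2}^K\frac1r\le\log(2K)$.
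\end{proof}

\begin{theorem}\label{th:up}
Run SARL with $t_\ell=t_0+\ell$, and with grade $1$, $0$ or $-1$ according to whether $I_{i,t_\ell}$ lies above $\tau$, contains $\tau$, or lies below $\tau$. This strategy is table-monotone for every $\tau$. If $\tau$ is in the middle third of $[\mu_{m+1},\mu_m]$, then
\[
e_n\le3\epsilon_n\le\Psi\Big(\frac n{6912\log^2(2K)}\Big).
\]
In particular a budget $O(K+H_\delta\log^2K)$ suffices for error $\delta$.
\end{theorem}

\begin{proof}
Outside $\bigcup_iE_i$, good arms have grades in $\{0,1\}$ and bad arms have grades in $\{-1,0\}$. So Lemma~\ref{lem:sarl} applies, and every arm of $C_\ell$ has grade $0$. Thus $e_n\le\sum_i\P(E_i)+\frac2n\sum_i\E N_i$. Lemma~\ref{lem:conc} and \eqref{eq:psi} complete the proof.
\end{proof}

\section{Identification without knowledge of the means}

We give two ways to remove the level $\tau$. The first, described in Figure~\ref{fig:ticket}, lets an upper confidence bound policy hand out lottery tickets. For $m=1$ it is essentially the recommendation by the empirical distribution of plays of \cite{BMS09}. Monotonicity of such index policies, with respect to bids, was observed in \cite{BKS10}. The second runs SARL with grades read off a randomly shifted grid, a device also used for replicable estimation \cite{ILPS22}.

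\begin{figure}[t]
\algobox{
Parameters: integers $t_0,q\ge1$ and a real $a>0$.

\medskip
Arm $i$ has $q$ tickets, indexed by $t=t_0,\dots,t_0+q-1$. Ticket $(i,t)$ has value
\[
\min_{t_0\le t'\le t}\Big(\wh\mu_{i,t'}+\sqrt{a/t'}\Big).
\]
Tickets are ranked by decreasing value, with ties broken by increasing $(i,t)$.
\begin{itemize}
\item[(1)] Pull each arm $t_0$ times, which reveals the value of its first ticket.
\item[(2)] Repeat $mq$ times: collect the best revealed ticket not yet collected. If its arm has another ticket, pull that arm once to reveal it.
\item[(3)] Let $w_i$ be the number of collected tickets of arm $i$, divided by $q$.
\end{itemize}
Output: a random set of $m$ arms that contains each arm $i$ with probability $w_i$, drawn for instance by systematic sampling \cite{Mad49}.
}
\caption{\label{fig:ticket}The ticket strategy. It makes at most $Kt_0+mq$ pulls.}
\end{figure}

\begin{theorem}\label{th:free}
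The following strategies are table-monotone and make at most $n$ pulls.
\begin{itemize}
\item[(i)] The ticket strategy with $q=\lfloor n/(2m)\rfloor$. It satisfies $e_n\le5m\,\epsilon_n$. By mirroring, $m$ can be replaced by $\min(m,K-m)$.
\item[(ii)] SARL with $t_\ell=2^\ell t_0$ and $\varphi_\ell(z)=\lfloor z/d_\ell+\xi\rfloor$, where $d_\ell=\eta^{-1}\sqrt{a/t_\ell}$, $\eta\in(0,1]$, and $\xi$ is uniform in $[0,1)$. It satisfies
\[
e_n\le3\eta\log_2(8K)+\frac{72aH_1}{\eta^2n}.
\]
With $\eta=\delta/(6\log_2(8K))$, a budget $O(K+\delta^{-3}H_1\log^3K)$ suffices for error $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The values of an arm's tickets are nonincreasing in $t$, so step (2) collects exactly the $mq$ best tickets. In particular $w_i\in[0,1]$ and $\sum_iw_i=m$. Raising a reward of arm $k$ can only move the tickets of $k$ up the ranking, and leaves the other values unchanged. So no ticket of another arm enters the best $mq$, which proves table-monotonicity.

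For the analysis let $\tau=(\mu_m+\mu_{m+1})/2$. Outside $\bigcup_iE_i$, all $mq$ tickets of the good arms have value at least $\tau$, and hence so do all collected tickets. A collected ticket $(j,t)$ of a bad arm then has $\tau\in I_{j,t}$. The probability of error given the table is thus at most $\sum_{j>m}w_j\le\sum_jN_j/q$. Since $q\ge n/(4m)$, Lemma~\ref{lem:conc} gives $e_n\le(1+4m)\epsilon_n$.

(ii) Lemma~\ref{lem:sarl} gives table-monotonicity for each $\xi$, and hence on average. Let $Y=\max_iY_i$, and consider one of the at most $\log_2(8K)$ phases with $t_\ell\le n$. All empirical means are within $\eta\sqrt Y\,d_\ell$ of the true means. So the largest empirical mean of a bad arm exceeds the smallest empirical mean of a good arm by at most $2\eta\sqrt Y\,d_\ell$. The probability over $\xi$ that it gets a higher grade is at most $2\eta\sqrt Y$. As $\E\sqrt Y\le\sqrt2$, the assumption of Lemma~\ref{lem:sarl} fails with probability at most $3\eta\log_2(8K)$.

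If $i\in C_\ell$ then $\Delta_i\le(1+2\eta\sqrt Y)d_\ell\le3\sqrt Y\,d_\ell$, that is, $t_\ell\le9aY/(\eta^2\Delta_i^2)$. Summing a geometric series gives $\sum_\ell(t_{\ell+1}-t_\ell)|C_\ell|\le18aYH_1/\eta^2$. We conclude with Lemma~\ref{lem:sarl} and $\E Y\le2$.
\end{proof}

We have $H_\delta\ge H_2\log2$ for $\delta\le1$, and $H_1\le\log(2K)H_2$. So part (ii) matches Theorem~\ref{th:low} up to logarithmic factors for every fixed $\delta<1/100$, whatever $m$ is. Monotonicity is cheap at constant confidence, and its cost lies in the dependence on $\delta$.

\section{Exact constants}

We first take $m=1$. Let $n^*(K,H,\delta)$ be the smallest budget for which some monotone strategy has error at most $\delta$ on every instance with $H_1\le H$, whatever the labeling. The following theorem shows that the logarithmic factor of Lai and Robbins \cite{LR85} appears with its exact constant, although no regret is being minimized.

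\begin{theorem}\label{th:sharp}
Let $\delta\to0$ with $K\delta\to\infty$, $\log\log K=o(\log(1/\delta))$ and $H\ge K$. Then
\[
n^*(K,H,\delta)=(2+o(1))\,\frac H\delta\log\frac1\delta .
\]
\end{theorem}

\begin{proof}
Write $\lambda=\log(1/\delta)$ and fix $\epsilon\in(0,1/2)$. We let $\epsilon\to0$ at the end.

For the upper bound run the ticket strategy with $t_0=\lceil H/K\rceil$, $a=2(1+\epsilon)^2\lambda$ and $q=\lceil(1+\epsilon)aH/\delta\rceil$. Its budget is at most $2H+q=(2+o(1))(1+\epsilon)^3H\lambda/\delta$. Eventually $(t_0+q)/t_0\le K^3$, so $[t_0,t_0+q]$ is covered by $O(\log K)=\delta^{-o(1)}$ blocks of ratio $1+\epsilon$. On each block, the maximal inequality shows that $\wh\mu_{1,t}+\sqrt{a/t}$ drops below $\mu_1$ with probability at most $e^{-a/(2(1+\epsilon))}=\delta^{1+\epsilon}$. So with probability $1-o(\delta)$ all tickets of arm $1$, and hence all collected tickets, have value at least $\mu_1$. The expected number of tickets of an arm $j\ge2$ with such a value is at most
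\[
\sum_{t\ge1}\P\Big(\wh\mu_{j,t}+\sqrt{a/t}\ge\mu_1\Big)\le\int_0^\infty e^{-(\Delta_j\sqrt t-\sqrt a)_+^2/2}\,dt=\frac{a+\sqrt{2\pi a}+2}{\Delta_j^2}.
\]
Thus $e_n\le o(\delta)+(1+o(1))aH/q$, which is eventually at most $\delta$.

For the lower bound we may assume that the strategy is symmetric. Let $b=\lceil2/\epsilon^2\rceil$, $D^2=(b+2)/H$ and $R=D\sqrt K$. The two instances
\[
\mu=(0,\underbrace{-D,\dots,-D}_{b},-R,\dots,-R),\qquad\mu'=(0,\epsilon D,-R,\dots,-R)
\]
both have $H_1\le H$. Let $k=\lfloor(1-\epsilon)b/\delta\rfloor$, so that eventually $b\le k<K$. Obtain $\nu$ from $\mu$ by raising arms $b+2,\dots,k+1$ to $-D$. As in Step 2 of the proof of Theorem~\ref{th:low}, the bad arms have total share at most $k\delta/b$ under $\nu$. So $p_1(\nu)\ge\epsilon$.

Let $t=n/((1-\epsilon)k)$. In every run, at least $\epsilon k$ of the $k$ arms of mean $-D$ are pulled at most $t$ times. By symmetry the event $E=\{S=\{1\},\,T_2\le t\}$ has $\P_\nu(E)\ge\epsilon^2$. Obtain $\nu'$ from $\nu$ by raising arm $2$ to $\epsilon D$. It is also obtained from $\mu'$ by raising rivals of arm $1$, so
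\[
\P_{\nu'}(E)\le p_1(\nu')\le p_1(\mu')\le\delta .
\]
The event $E$ depends on row $2$ only through its first $\lfloor t\rfloor$ entries. By \eqref{eq:np},
\[
(1+\epsilon)D\sqrt t\ge\Phi^{-1}(\epsilon^2)-\Phi^{-1}(\delta)=(1-o(1))\sqrt{2\lambda}.
\]
This rearranges to $n\ge(2-o(1))\big(\frac{1-\epsilon}{1+\epsilon}\big)^2\frac b{b+2}\,H\lambda/\delta$.
\end{proof}

We now fix the instance and let $n\to\infty$. With $\Delta=\mu_m-\mu_{m+1}$, uniform sampling satisfies $-\frac1n\log e_n\to\Delta^2/(4K)$. By Theorem~\ref{th:low}, symmetric monotone strategies can improve this exponent by at most a constant factor. Under table-monotonicity there is almost no room at all.

\begin{theorem}\label{th:exp}
Every sequence of symmetric table-monotone strategies satisfies, on every instance,
\[
\limsup_{n\to\infty}-\frac1n\log e_n\le
\begin{cases}\Delta^2/(4K)&\text{if } m\in\{1,K-1\},\\ \Delta^2/(4(K-1))&\text{for all } m.\end{cases}
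\]
\end{theorem}

\begin{proof}
We use Gaussian tables whose means vary along the rows. By table-monotonicity, raising any of the means in one row does not increase the share of another arm. Let $\tau=(\mu_m+\mu_{m+1})/2$.

For general $m$ let $t=\lfloor n/(K-1)\rfloor$. A \emph{high} row has mean $\tau$ in its first $t$ entries and $\mu_m$ afterwards. A \emph{low} row has mean $\tau$ in its first $t$ entries and $\mu_{m+1}$ afterwards. Consider $m$ high rows and $K-m$ low rows in random order. We may draw the type of a row, without replacement, only when its $(t+1)^{th}$ entry is requested, and draw the remaining types after the output. Since $(K-1)(t+1)>n$, the last two draws come after the output. They are of different types with probability $2m(K-m)/(K(K-1))$, and their two orders are then equally likely. So $S$ differs from the set of high rows with probability at least $m(K-m)/K^2$.

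By symmetry this remains true when the high rows are $1,\dots,m$, and arm $m$ is then omitted with probability at least $(K-m)/K^2$. Raise rows $1,\dots,m-1$ to their true means. Arm $m$ is still omitted with at least this probability, and in that case a low row is selected. By symmetry among the low rows, $p_{m+1}\ge K^{-2}$. This persists when rows $m+2,\dots,K$ are lowered to their true means. The means now differ from the true ones by $\Delta/2$ in $2t$ entries. By \eqref{eq:np},
\[
e_n\ge\Phi\Big(\Phi^{-1}(K^{-2})-\Delta\sqrt{t/2}\Big),
\]
which gives the exponent $\Delta^2/(4(K-1))$.

For $m=1$ let $t=\lceil n/K\rceil$ and $\theta=1/(2\sqrt{K-1})$. Give every row mean $\tau$ in its first $t$ entries and $\mu_2+\theta\Delta$ afterwards. By symmetry, with probability at least $K^{-2}$, arm $2$ is selected and arm $1$ is a least pulled arm among the others. Hence there are integers $n_1,n_2$ with $(K-1)n_1+n_2\le n$ such that
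\[
\P(S=\{2\},\,T_1=n_1,\,T_2=n_2)\ge(K(n+1))^{-2}.
\]
This probability is unchanged if we restore the true means in row $1$ after entry $n_1$, and in row $2$ after entry $n_2$. After also lowering rows $3,\dots,K$ to their true means, we have $p_2\ge(K(n+1))^{-2}$. The squared distance to the true means is now $\Delta^2V$, where
\[
V=\tfrac14\min(n_1,t)+\tfrac14\min(n_2,t)+(1-\theta)^2(n_1-t)_++\theta^2(n_2-t)_+ .
\]
We check that $V\le t/2$. This is clear if $n_1,n_2\le t$. If $n_1=t+x$ with $x>0$, then $n_2\le t-(K-1)x$, and $(1-\theta)^2\le(K-1)/4$ because $\theta+1/(4\theta)\ge1$. If $n_2=t+x$ with $x>0$, then $n_1\le t-x/(K-1)$, and $\theta^2=1/(4(K-1))$. In both cases the added term is at most the saving on the other row. Thus \eqref{eq:np} gives $e_n\ge\Phi(-\Delta\sqrt{t/2}-O(\sqrt{\log n}))$, and the exponent is at most $\Delta^2/(4K)$. The case $m=K-1$ follows by mirroring.
\end{proof}

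\section{Multi-bandit best arm identification}

The agent now faces $M$ problems with $K$ arms each, has a common budget $n$, and outputs one arm $J_m$ for each problem. As in \cite{BWV13}, the letter $m$ now indexes the problems, and arm $1$ is the best arm of each. A strategy is monotone if raising the mean of an arm never increases the selection probability of another arm, in any problem. It is symmetric if it randomly relabels the problems, and the arms within each problem. Let $\Psi_m$ be the function $\Psi$ of problem $m$. SAR moves budget from the easy problems to the hard ones, and so pays only for the sum of the complexities. A monotone strategy must pay $M$ times for the hardest problem.

\begin{theorem}
Every symmetric monotone strategy satisfies, on every instance and for every $m$,
\[
\P(J_m\ne1)\ge\frac1{100}\min\Big\{1,\Psi_m\Big(\frac{3n}M\Big)\Big\}.
\]
If $n\ge2MK$, running the ticket strategy on each problem with budget $\lfloor n/M\rfloor$ is monotone, and satisfies $\P(J_m\ne1)\le\Psi_m\big(n/(CM\log^2(2K))\big)$ for every $m$, where $C$ is a numerical constant.
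\end{theorem}

\begin{proof}
Raising a mean outside problem $m$ increases none of the probabilities $\P(J_m=i)$. They sum to one, so they do not change. By symmetry there is therefore a single function $p$ such that $\P(J_m=i)=p_i(\mu(m))$, where $\mu(m)$ is the mean vector of problem $m$. This function is monotone and respects relabelings of the arms.

The proof of Theorem~\ref{th:low} uses the budget only in Step 1, to compare $p_i$ at two vectors $\nu$ and $\mu$ that differ in coordinate $i$. To make that comparison here, give all $M$ problems the means $\nu$, and then change the first problem to $\mu$. Under the first of these instances, symmetry shows that arm $i$ of problem $1$ is pulled at most $n/(Mk)$ times in expectation. So \eqref{eq:crowd} holds with $n/M$ in place of $n$, and the rest of the proof is unchanged. The upper bound follows from Theorem~\ref{th:free}(i) and \eqref{eq:psi}.
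\end{proof}

\end{document}
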